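# The Scaling Law of $\ell_1$ Dictionary Learning on Edges: Matching Upper and Lower Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the optimal value of $\ell_1$ dictionary learning depends on the number of atoms when the signals are filtered images of a random curved edge. At resolution $n$, about $n^2$ atoms are needed to represent the signals at all. With $M=n^\rho$ atoms, $\rho>2$, and edges of smoothness $\alpha\in(1,\infty]$, the least expected $\ell_1$-norm of a code at fixed accuracy is $n^{\kappa+o(1)}$, where
$$\kappa=\max\Big\{\frac1{2\alpha},\ \max_{m\ge2}\frac{m+1-\rho}{(m-1)(m+2)}\Big\}.$$
The cost therefore falls like $M^{-1/4}$, then like $M^{-1/10}$, then like $M^{-1/18}$, and so on, until the roughness of the edges stops it. The lower bound holds for arbitrary normalized atoms and arbitrary signed codes. The upper bound is attained by an autoencoder with one ReLU layer. The empirical problem has the same exponent once the number of signals exceeds $Mn^{2\kappa}$ by a small power of $n$.

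## 1 Introduction

Sparse coding describes a signal as a weighted sum of atoms with small total weight. Let $D=(d_1,\dots,d_M)$ be a dictionary of atoms of norm at most one. The cost of coding a unit signal $x$ with tolerance $\varepsilon\in(0,1)$ is
$$l_\varepsilon(x,D)=\min\{\|a\|_1:\ \|x-Da\|\le\varepsilon\},\tag{1}$$
with the value $+\infty$ if no code is feasible. Given signals $x_1,\dots,x_N$, dictionary learning minimizes
$$\mathcal L_N(D)=\frac1N\sum_{i=1}^N l_\varepsilon(x_i,D).\tag{2}$$

The size $M$ has to be chosen in advance. Olshausen and Field (1997) advocated over-complete dictionaries for whitened natural images. Olshausen (2013) found that greater over-completeness lowers the $\ell_1$-norm at a fixed signal-to-noise ratio and produces new types of atoms. The issue has returned with sparse autoencoders, whose loss is observed to follow power laws in $M$ (Gao et al., 2024). Michaud et al. (2025) use a capacity allocation model and experiments to study how continuous families of features affect these laws.

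Recovery theory does not address this choice, because it assumes that a finite dictionary generated the data (Gribonval and Schnass, 2010; Spielman et al., 2012). Edges form a continuum and have no true dictionary size. We ask how much the best dictionary gains from additional atoms on such data.

**Dictionary size.** Donoho (2001) proposed images with smooth boundaries as a mathematical model for sparse coding. The theory of this model covers two ends of the question.

At one end, wedgelets (Donoho, 1999) and curvelets (Candès and Donoho, 2004) trace a smooth edge at resolution $n$ with about $\sqrt n$ straight pieces, using a dictionary of nearly $n^2$ atoms. At the other end, surflets (Chandrasekaran et al., 2009) trace a $C^\alpha$ edge with about $n^{1/\alpha}$ polynomial pieces from a larger dictionary. Bendlets (Lessig et al., 2019) are another system of curved atoms.

Entropy arguments show that the exponent $1/\alpha$ is optimal among dictionaries of polynomial size (Donoho, 2001). They depend on $M$ only through $\log M$, so they cannot separate $n^2$ atoms from $n^{100}$. Stronger lower bounds are known for particular systems, such as $\alpha$-curvelets (Schäfer, 2016). We know of no published lower bound that gives the dependence on $M$ over all dictionaries. That dependence has mainly been studied experimentally, and the precise formulation below is ours.

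**Contributions.**

- We find the exponent of the population optimum at every polynomial dictionary size, for polynomial edges and for edges of every smoothness $\alpha>1$ (Theorem 1).
- We bound the probability that a given dictionary codes a random edge cheaply (Theorem 2). The atoms need not be smooth, localized, incoherent or well conditioned. The codes may use cancellation freely.
- We show that one ReLU layer with tied weights attains the optimal exponent. We also locate the penalty level at which the LASSO objective collapses to that of the zero code (Corollary 1).
- We prove the same law for the empirical problem (2), and show that its near-minimizers generalize (Theorem 3).

**Other related works.** The atoms in our upper bound are filtered surflets, and the main new work is the lower bound. It starts from the dual description of an atomic norm, as in Kůrková et al. (1998). The dual certificate is built with the broad–narrow decomposition of Bourgain and Guth (2011). The multilinear estimate behind it belongs to Fourier restriction theory for curves (Drury, 1985). Our addition is a way to prune the certificate, depending on the signal, while keeping that estimate valid.

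Related volume computations for polynomial curves appear in lower bounds for range reporting (Afshani and Cheng, 2021), where stored objects cannot cancel. Uniform convergence for dictionary learning is studied by Maurer and Pontil (2010) and Gribonval et al. (2015). Our finite sample proof uses the random projection argument of Arriaga and Vempala (2006).

Section 2 defines the signal models. Sections 3 and 4 state the population and finite sample results. The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notations

Signals and atoms belong to the real Hilbert space $\mathcal H=L^2([0,1]\times\mathbb R)$, with coordinates $(u,v)$. We write $Da=\sum_ka_kd_k$ and $D^Tx=(\langle d_k,x\rangle)_k$. The positive part $(\cdot)_+$ acts entrywise. The Lebesgue measure of a set $E$ is $|E|$. Positive constants $c,C$ may change between lines and never depend on $n$, $M$, $N$ or $D$.

### 2.2 Basic assumptions

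**Assumption I** *(Dictionaries).* The candidate set is $\mathcal D_M=\{(d_1,\dots,d_M)\in\mathcal H^M:\ \|d_k\|\le1\}$.

**Assumption II** *(Signals).* A profile $\psi\in L^2(\mathbb R)$ with $\|\psi\|=1$ is fixed. The signal with edge $\gamma:[0,1]\to\mathbb R$ at resolution $n$ is the unit vector
$$x_\gamma(u,v)=\sqrt n\,\psi\big(n(v-\gamma(u))\big).$$

**Probabilistic models for edges.** Let all $b_i$ and $z_{jl}$ be independent and uniform on $[-1,1]$. Fix $\chi\in C^\infty(\mathbb R)$ that is positive on $(0,1)$ and zero elsewhere.

- **Model 1 – $\mathrm{Poly}(\Delta)$.** For an integer $\Delta\ge2$, let $\gamma(u)=\sum_{i=0}^\Delta b_iu^i$.
- **Model 2 – $\mathrm{Smooth}(\alpha)$.** For $\alpha\in(1,\infty]$, let
$$\gamma(u)=\sum_{i\ge0}b_i\frac{u^i}{i!}+\sum_{j\ge0}2^{-j\alpha}\sum_{l=0}^{2^j-1}z_{jl}\,\chi(2^ju-l).$$
The second sum is omitted when $\alpha=\infty$.

**Remarks.**

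(1) Taking a vertical difference at step $1/n$ of the black and white image $\mathbf 1\{v\ge\gamma(u)\}$ gives $x_\gamma$ with $\psi=\mathbf 1_{[0,1)}$, after normalization. Other vertical filters give other profiles. The filter plays the role of whitening.

(2) In Model 2, level $j$ has $C^s$-norm $O(2^{-j(\alpha-s)})$. Hence the edges lie in a bounded subset of $C^s$ for every $s<\alpha$.

(3) To any fixed accuracy, all signals can be represented on one grid of $O(n^2)$ pixels. Thus $M/n^2$ measures over-completeness.

## 3 Population Analysis

The population objective is $\mathcal L(D)=\mathbb E\,l_\varepsilon(x_\gamma,D)$. Our lower bounds on the cost use the following form of weak duality.

**Lemma 3.1** *(Dual certificates).* If $l_\varepsilon(x,D)\le L$, then every $y\in\mathcal H$ satisfies
$$\langle x,y\rangle-\varepsilon\|y\|\le L\max_k|\langle d_k,y\rangle|.$$

Indeed, $\langle x,y\rangle=\langle x-Da,y\rangle+\sum_ka_k\langle d_k,y\rangle$. Taking $y=x$ shows that $l_\varepsilon\ge1-\varepsilon$ for unit signals.

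For $\rho\ge2$, define
$$\kappa_m(\rho)=\frac{m+1-\rho}{(m-1)(m+2)},\qquad
\kappa=\begin{cases}\max\{0,\ \max_{2\le m\le\Delta}\kappa_m(\rho)\}&\text{for }\mathrm{Poly}(\Delta),\\[3pt]\max\{\frac1{2\alpha},\ \max_{m\ge2}\kappa_m(\rho)\}&\text{for }\mathrm{Smooth}(\alpha).\end{cases}$$

**Theorem 1** *(Population scaling law).* Fix either model and $\varepsilon\in(0,1)$. Let $n\to\infty$ with $M/n^2\to\infty$ and $\log M/\log n\to\rho<\infty$. For every $\delta>0$ the following hold.

1. For large $n$ there are $D\in\mathcal D_M$ and scalars $c_*,b_*>0$ such that, for every edge of the model, the code $a=c_*(D^Tx_\gamma-b_*)_+$ satisfies
$$\|x_\gamma-Da\|\le\varepsilon\quad\text{and}\quad\|a\|_1\le n^{\kappa+\delta}.$$
2. $\displaystyle\sup_{D\in\mathcal D_M}\mathbb P\{l_\varepsilon(x_\gamma,D)\le n^{\kappa-\delta}\}\to0$.

Consequently $\inf_{D\in\mathcal D_M}\mathcal L(D)=n^{\kappa+o(1)}$. If instead $M\le cn^2$ for a small enough $c$, then $\mathcal L(D)=+\infty$ for all $D\in\mathcal D_M$.

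Part 2 combines two bounds. The first is the main step of the paper.

**Theorem 2** *(Few edges have cheap codes).* Let $\gamma(u)=\gamma_0(u)+\sum_{i=0}^mb_iu^i$, where $\gamma_0$ is a fixed measurable function and $(b_0,\dots,b_m)$ has a density bounded by $B$. If $m\ge2$ and $\delta>0$, then for all $D\in\mathcal D_M$ and $L\ge1$,
$$\mathbb P\{l_\varepsilon(x_\gamma,D)\le L\}\le CB\,\frac{M}{n^{m+1}}\,L^{(m-1)(m+2)+\delta}.$$
If $m=1$, then $\mathbb P\{l_\varepsilon(x_\gamma,D)<\infty\}\le CBM/n^2$. The constants depend only on $m,\delta,\varepsilon,\psi$.

The second is a version of the usual hypercube argument.

**Lemma 3.2** *(Roughness floor).* Under $\mathrm{Smooth}(\alpha)$ with $\alpha<\infty$, for large $n$ and all $D\in\mathcal D_M$ and $L>0$,
$$\mathbb P\{l_\varepsilon(x_\gamma,D)\le L\}\le2M\exp(-cn^{1/\alpha}/L^2).$$

**Proof sketch.** For the upper bound, cut the edge into $K$ windows and store all quantized polynomial pieces over each window. The code has $\ell_1$-norm about $\sqrt K$, and the dictionary has about $K\prod_i(1+nK^{-i})$ atoms.

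For the lower bound, start from a band-pass copy of the signal and work upward through a tree of windows. Remove a window from the certificate if some atom correlates with $m$ separated parts of it. What remains has small correlation with every atom. A multilinear estimate shows that little is removed for most edges.

The removals depend on the edge, so they could destroy the orthogonality on which that estimate rests. We prevent this by making the removal weights band-limited functions of the coefficients of the edge.

**Saturation phase boundary.** Under $\mathrm{Smooth}(\alpha)$ with $\alpha<\infty$, the exponent reaches its floor $1/(2\alpha)$ exactly when
$$\rho\ge\rho^*(\alpha)=2+\sum_{i\ge2}\Big(1-\frac i\alpha\Big)_+.$$
For $\alpha\le2$, polynomial over-completeness does not improve the exponent. For $\alpha>2$, every increase of $\rho$ below $\rho^*(\alpha)$ improves it.

**Example 3.1** *(Parabolas).* Under $\mathrm{Poly}(2)$ with $2<\rho\le3$, the optimal cost is $(n^3/M)^{1/4}n^{o(1)}$. At $\rho=3$ there is essentially one atom for each distinguishable edge.

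**Example 3.2** *(Analytic edges).* Under $\mathrm{Smooth}(\infty)$ there are infinitely many regimes. Pieces of degree $m$ are optimal between $\rho^*(m)=\frac{m+1}2+\frac1m$ and $\rho^*(m+1)$.

| Range of $\rho$ | Degree of the pieces | Optimal cost, up to $n^{o(1)}$ |
|---|---|---|
| $2$ to $7/3$ | 2 | $(n^3/M)^{1/4}$ |
| $7/3$ to $11/4$ | 3 | $(n^4/M)^{1/10}$ |
| $11/4$ to $16/5$ | 4 | $(n^5/M)^{1/18}$ |

Because $\kappa$ does not depend on $\varepsilon$, the penalized problem has a sharp transition.

**Corollary 1** *(LASSO and sparse autoencoders).* In the setting of Theorem 1, let $\lambda=n^{-\nu}$. Then
$$\inf_{D\in\mathcal D_M}\mathbb E\min_a\Big\{\tfrac12\|x_\gamma-Da\|^2+\lambda\|a\|_1\Big\}\longrightarrow\begin{cases}0&\text{if }\nu>\kappa,\\ \frac12&\text{if }\nu<\kappa.\end{cases}$$
The limits are the same if $a$ must be produced by one optimized ReLU layer. The value $1/2$ is the loss of the zero code.

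A code with $K$ nonzero entries satisfies $\|a\|_1\le\sqrt K\|a\|_2$. Theorem 1 therefore also shows that codes with $\|a\|_2\le n^{o(1)}$ need $n^{2\kappa-o(1)}$ nonzero entries for most edges.

**Comparison with the coherence bound.** The usual certificate $y=x$ bounds the cost by the reciprocal of the largest correlation with an atom. It cannot give Theorem 1. Under $\mathrm{Poly}(2)$, a dictionary can store all pieces over a single window of length about $(M/n^3)^{1/3}$. Every signal then has correlation about $(M/n^3)^{1/6}$ with some atom. This certificate therefore proves at most the exponent $(3-\rho)/6$, whereas the true exponent is $(3-\rho)/4$.

## 4 Finite sample analysis

Let $x_1,\dots,x_N$ be independent signals from either model, with empirical measure $\mathbb P_N$. If $N\le M$, the dictionary can store the sample, and $\inf_D\mathcal L_N\le1$. With enough signals the population law returns.

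**Theorem 3** *(Finite sample scaling law).* In the setting of Theorem 1, fix $\delta>0$, $t\in(0,1)$ and $\varepsilon'\in(\varepsilon,1)$. Suppose $N\ge Mn^{2\kappa+3\delta}$. With probability tending to one:

1. $n^{\kappa-\delta}\le\inf_{D\in\mathcal D_M}\mathcal L_N(D)\le n^{\kappa+\delta}$.
2. Every $\hat D\in\mathcal D_M$ with $\mathcal L_N(\hat D)\le2\inf_D\mathcal L_N(D)$ satisfies $\mathbb P\{l_{\varepsilon'}(x,\hat D)\le n^{\kappa+\delta}\}\ge1-t$ for a fresh signal $x$.

The theorem follows from Theorem 1 and a bound that holds for any distribution of unit signals.

**Lemma 4.1** *(Uniform comparison).* Given $\varepsilon<\varepsilon'<1$ and $t\in(0,1)$, there is a constant $C$ with the following property. Suppose $L\ge1$ and
$$N\ge CM\big(L^2\log(2M)+\log(2N)\big)\log(2L).$$
Then, with probability at least $1-4e^{-t^2N/16}$, all $D\in\mathcal D_M$ satisfy
$$\mathbb P_N\{l_\varepsilon(x,D)\le L\}\le\mathbb P\{l_{\varepsilon'}(x,D)\le L\}+t.$$

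**Sample size requirement.** Up to a small power of $n$, it suffices to have as many signals as the number of atoms times the number of active atoms. The ambient dimension does not enter. We do not claim that this sample size is necessary.

## 5 Conclusions and future work

For filtered images of curved edges, the optimum of $\ell_1$ dictionary learning follows a piecewise power law in the dictionary size. Each break occurs where pieces of one higher degree become affordable. No choice of atoms or encoder improves the exponent obtained from polynomial pieces and one ReLU layer.

Our bounds leave a factor $n^{o(1)}$ undetermined, and they concern curves in the plane. They also do not bound the number of nonzero entries when the coefficients may be arbitrarily large. It remains to describe the empirical optimum for sample sizes between $M$ and $Mn^{2\kappa}$, and to find out whether gradient methods reach the optimal exponent.

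## A Appendix

### A.1 Band-limited functions of a polynomial

Let $V$ be the space of real polynomials of degree at most $m$, with Lebesgue measure in the monomial coefficients. For an interval $I$, put $\|p\|_I=\sup_I|p|$, and let $\|\cdot\|_I^*$ be the dual norm on $V^*$. If $I'\subset I$, then $\|\omega\|_I^*\le\|\omega\|_{I'}^*$. Evaluation at $u$ is denoted by $\mathrm{ev}_u$, and $\|\mathrm{ev}_u\|_I^*\le1$ for $u\in\bar I$.

If $I$ has left endpoint $u_0$, define $(S_Ip)(u)=p(u_0+|I|u)$. This is a linear bijection of $V$ with $\|S_Ip\|_{[0,1]}=\|p\|_I$.

The *spectrum* of a bounded continuous function on $V$ is the support of its Fourier transform, a subset of $V^*$. We use two standard facts about such functions with compact spectra.

- The spectrum of a product lies in the sum of the spectra.
- For a linear map $T$, the spectrum of $s\mapsto F(p_0+Ts)$ lies in the image of the spectrum of $F$ under $\zeta\mapsto\zeta\circ T$.

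The next lemma is a form of the Plancherel–Pólya inequality.

**Lemma A.1.** Let $G\in L^2(V)$ have spectrum in $\{\|\zeta\|_I^*\le A'\}$. For $R\ge1$ and $t>0$,
$$\big|\{|G|>t\}+\{q:\|q\|_I\le R\}\big|\le C_{m,A'}R^{m+1}t^{-2}\|G\|_2^2.$$

*Proof.* Both sides scale by the same factor under $S_I$, so assume $I=[0,1]$. Take a Schwartz function $f$ whose Fourier transform is one on the given ball. Then $G=G*f$, and $|G|^2\le\|f\|_1\,(|G|^2*|f|)$.

Summing over a $1$-separated subset of $\{|G|>t\}$ shows that such a subset has at most $Ct^{-2}\|G\|_2^2$ points. The balls of radius $R+1$ around a maximal such subset cover the set in the statement. ∎

### A.2 Proof of Theorem 2

**Step 1: normalization.** The map $f\mapsto n^{-1/2}f(u,\gamma_0(u)+v/n)$ is unitary on $\mathcal H$. It sends $x_\gamma$ to
$$e_p(u,v)=\psi(v-p(u)),\qquad p(u)=n\sum_ib_iu^i,$$
and $p$ has density at most $Bn^{-(m+1)}$ on $V$. For $m\ge2$ it is therefore enough to prove that every $D\in\mathcal D_M$ satisfies
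$$|\{p\in V:\ l_\varepsilon(e_p,D)\le L\}|\le CML^{(m-1)(m+2)+\delta}.\tag{3}$$

Choose a real Schwartz function $\varphi$ with $\|\varphi\|=1$ and $\|\varphi-\psi\|\le(1-\varepsilon)/2$, whose Fourier transform is supported in $\{1/A\le|\xi|\le A\}$ for some $A>1$. Then
$$c_0:=\langle\varphi,\psi\rangle\ge1-(1-\varepsilon)^2/8>\varepsilon.$$
Define
$$g_k(u,t)=\int d_k(u,v)\varphi(v-t)\,dv,\qquad\mu_k(I)=\int_I\!\int d_k^2\,dv\,du.$$
The Cauchy–Schwarz and Young inequalities give
$$\int_I|g_k(u,p(u))|\,du\le|I|^{1/2},\qquad\int_I\!\int g_k(u,t)^2\,dt\,du\le C\mu_k(I).\tag{4}$$

**Lemma A.2.** Let $p_0$ and $Z$ be polynomials with $|Z|\ge z>0$ on $I$. Then
$$\int_{\mathbb R^2}\Big|\int_Ig_k\big(u,\ p_0(u)+Z(u)(s_0+s_1u)\big)\,du\Big|^2ds\le Cz^{-2}\mu_k(I).$$

*Proof.* By Fourier inversion in the second variable, the inner integral equals
$$\frac1{2\pi}\int_I\!\int\hat g_k(u,\xi)\,e^{i\xi p_0(u)}\,e^{i\xi Z(u)(s_0+s_1u)}\,d\xi\,du.$$
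The map $(u,\xi)\mapsto\xi Z(u)(1,u)$ is injective for $\xi\ne0$. Its Jacobian has absolute value $|\xi|Z(u)^2$, which is at least $z^2/A$ on the support of $\hat g_k$. By Plancherel's theorem, the left side of the lemma equals
$$\int_I\!\int\frac{|\hat g_k(u,\xi)|^2}{|\xi|Z(u)^2}\,d\xi\,du.$$
Now apply (4). ∎

This settles the case $m=1$. Let $P$ be the orthogonal projection onto the span of $D$, and put $y_p^0(u,v)=\varphi(v-p(u))$. Apply Lemma A.2 with $Z=1$, $p_0=0$ and $I=[0,1]$ to an orthonormal basis of the span. This gives $\int_V\|Py_p^0\|^2dp\le CM$.

If $l_\varepsilon(e_p,D)<\infty$, then $y_p^0$ is within $\varepsilon+(1-\varepsilon)/2$ of the span, so $\|Py_p^0\|\ge(1-\varepsilon)/2$. By Markov's inequality, the set of such $p$ has measure at most $CM$.

From now on $m\ge2$.

**Step 2: construction of the certificate.** Let $J\ge3$ and $R\ge2$ be integers, to be chosen in Step 6. Constants may depend on $J$, but not on $R$ or $L$. Put
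$$K=R^J,\qquad\tau=K^{-1/2},\qquad\eta=\frac{2^{-m}}{AJ}.$$
For $0\le j\le J$, divide $[0,1]$ into intervals of length $R^{-j}$, called level $j$. These form a tree with $K$ leaves. Call $m$ distinct children of an interval *separated* if no two are adjacent.

Fix a Schwartz probability density $\vartheta$ on $V$ with spectrum in $\{\|\omega\|_{[0,1]}^*\le\eta\}$. For example, normalize the square of a real Schwartz function with small enough spectrum. The density $\vartheta_I=|\det S_I|\,\vartheta\circ S_I$ has spectrum in $\{\|\omega\|_I^*\le\eta\}$.

We define functions $F_{k,I}$ on $V$, starting from the leaves. For a leaf $I$, let
$$F_{k,I}(p)=\int_Ig_k(u,p(u))\,du.$$
For any other interval $I$, let
$$E_I=\Big\{p:\ \prod_{i=1}^m|F_{k,I_i}(p)|>\tau^m\text{ for some }k\text{ and some separated children }I_1,\dots,I_m\Big\},$$
and set
$$E_I^+=E_I+\{q:\|q\|_I\le R\},\qquad w_I=1-\mathbf 1_{E_I^+}*\vartheta_I,\qquad F_{k,I}=w_I\sum_{I'\text{ child of }I}F_{k,I'}.$$

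The weight $w_I$ takes values in $[0,1]$ and does not depend on $k$. The certificate for $e_p$ is
$$y_p(u,v)=w(u,p)\,\varphi(v-p(u)),\qquad w(u,p)=\prod_{I\ni u,\ I\text{ not a leaf}}w_I(p).$$
Unwinding the recursion gives
$$\|y_p\|\le1,\qquad\langle e_p,y_p\rangle=c_0\int_0^1w(u,p)\,du,\qquad\langle d_k,y_p\rangle=F_{k,[0,1]}(p).\tag{5}$$
It also gives, for every $I$,
$$|F_{k,I}(p)|\le\int_I|g_k(u,p(u))|\,du.\tag{6}$$

For $I$ at level $j$, the spectrum of $F_{k,I}$ is contained in
$$\Omega_I=\big\{\xi\,\mathrm{ev}_u+\omega:\ u\in\bar I,\ \ 1/A\le|\xi|\le A,\ \ \|\omega\|_I^*\le(J-j)\eta\big\}.\tag{7}$$
For leaves this follows from Fourier inversion. The induction step uses $\|\cdot\|_I^*\le\|\cdot\|_{I'}^*$ and the fact that $w_I$ has spectrum in $\{\|\omega\|_I^*\le\eta\}$.

**Step 3: the certificate has small correlation with every atom.** Let $H_j$ be the supremum of $|F_{k,I}(p)|$ over all $k$, all $p$ and all $I$ at level $j$. By (4), $H_J\le\tau$. Let $I$ be at level $j<J$.

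If $p\in E_I$, then
$$w_I(p)\le\int_{\|q\|_I>R}\vartheta_I(q)\,dq\le CR^{-J}\le C\tau.$$
The sum over the children has absolute value at most one, by (4) and (6). So $|F_{k,I}(p)|\le C\tau$.

If $p\notin E_I$, then for each $k$ at most $2(m-1)$ children satisfy $|F_{k,I'}(p)|>\tau$. Otherwise $m$ of them would occupy positions of the same parity and would be separated.

The two cases give $H_j\le2mH_{j+1}+(R+C)\tau$. After $J$ steps,
$$\max_k|\langle d_k,y_p\rangle|\le C_1R\tau\qquad\text{for every }p\in V.\tag{8}$$

**Step 4: a multilinear estimate for the weighted functions.**

**Lemma A.3.** Let $I_1,\dots,I_m$ be separated children of $I$, each of length $\sigma=|I|/R$. Then
$$\int_V\prod_{i=1}^m|F_{k,I_i}(p)|^2\,dp\le C\sigma^{-m(m-1)/2}\mu_k(I).$$

*Proof.* Fix $u_i\in I_i$ for $i<m$, and let $Z(u)=\prod_{i<m}(u-u_i)$. Each $u_i$ is at distance at least $\sigma$ from $I_m$. Hence, with $z=\inf_{I_m}|Z|$,
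$$z\ge\sigma^{m-1},\qquad\|Z\|_{I_m}\le2^{m-1}z.$$
Fix also $p_0\in V$. For a tree interval $Q\subset I_m$, define the restriction to a plane
$$f_Q(s_0,s_1)=F_{k,Q}\big(p_0+s_0Z+s_1uZ\big).$$
We claim that
$$\|f_{I_m}\|_{L^2(\mathbb R^2)}^2\le Cz^{-2}\mu_k(I_m).\tag{9}$$

By (7), the spectrum of $f_Q$ consists of points $(\zeta_0,\zeta_1)=(\zeta(Z),\zeta(uZ))$ with $\zeta\in\Omega_Q$. Let $u_Q$ be the midpoint of $Q$. Since $J\eta=2^{-m}/A$,
$$|\zeta_0|\ge\frac zA-J\eta\,2^{m-1}z=\frac z{2A},$$
$$|\zeta_1-u_Q\zeta_0|=\big|\zeta\big((u-u_Q)Z\big)\big|\le(A+1)\,|Q|\,2^{m-1}z.$$
So the spectrum of $f_Q$ lies in the sector
$$|\zeta_1/\zeta_0-u_Q|\le2^mA(A+1)|Q|.$$

The midpoints of sibling intervals are spaced by their common length. Their sectors therefore overlap at most $C_2=2^{m+1}A(A+1)+1$ times. For a non-leaf $Q$, the bound $0\le w_Q\le1$ and Plancherel's theorem give
$$\|f_Q\|_2^2\le\Big\|\sum_{Q'\text{ child of }Q}f_{Q'}\Big\|_2^2\le C_2\sum_{Q'\text{ child of }Q}\|f_{Q'}\|_2^2.$$
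For a leaf, $\|f_Q\|_2^2\le Cz^{-2}\mu_k(Q)$ by Lemma A.2. Induction from the leaves shows that all these norms are finite and proves (9), at the cost of a factor at most $C_2^J$.

For the other $m-1$ factors, (6) and Cauchy–Schwarz give
$$|F_{k,I_i}(p)|^2\le\sigma\int_{I_i}g_k(u_i,p(u_i))^2\,du_i.$$
Insert these bounds, and integrate in $p$ first with the $u_i$ fixed.

Write $p=p_0+s_0Z+s_1uZ$ with $\deg p_0\le m-2$. Because $Z$ is monic, this change of coordinates has Jacobian one. Parametrize $p_0$ by its values $t_i=p_0(u_i)=p(u_i)$. By the Vandermonde formula,
$$dp=\prod_{i<i'<m}|u_i-u_{i'}|^{-1}\,dt\,ds\le\sigma^{-(m-1)(m-2)/2}\,dt\,ds.$$
Integrate in $s$ using (9), which is uniform in $p_0$. Then integrate in the $t_i$ and $u_i$ using (4). The result is at most
$$C\sigma^{m-1}\,\sigma^{-(m-1)(m-2)/2}\,\sigma^{-2(m-1)}\prod_{i=1}^m\mu_k(I_i).$$
The exponents of $\sigma$ add to $-m(m-1)/2$. The product is at most $\mu_k(I)$, because $\|d_k\|\le1$. ∎

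**Step 5: little of the certificate is removed.** By (7), each product $\prod_iF_{k,I_i}$ has spectrum in $\{\|\zeta\|_I^*\le m(A+1)\}$. Apply Lemma A.1 with $t=\tau^m$, and then Lemma A.3. Summing over $k$ and over at most $R^m$ choices of children gives
$$|E_I^+|\le CR^{c_m}K^m|I|^{-m(m-1)/2}\sum_k\mu_k(I),\qquad c_m=2m+1+\frac{m(m-1)}2.$$

Let $\Phi(p)=1-\int_0^1w(u,p)\,du$. Since the weights lie in $[0,1]$,
$$0\le\Phi(p)\le\sum_{I\text{ not a leaf}}|I|\,(1-w_I(p)).$$
We integrate this using three facts:

- $\int_V(1-w_I)=|E_I^+|$.
- On each level, $\sum_I\sum_k\mu_k(I)\le M$.
- Since $m\ge2$ and $|I|\ge1/K$, we have $|I|^{1-m(m-1)/2}\le K^{m(m-1)/2-1}$.

Summing over the $J$ levels gives
$$\int_V\Phi\le CMR^{c_m}K^{m+m(m-1)/2-1}=CMR^{c_m}K^{(m-1)(m+2)/2}.\tag{10}$$

**Step 6: choice of parameters.** Put $C_3=\max\{2,\ 2C_1/(c_0-\varepsilon)\}$ and $R=\lceil(C_3L)^{2/(J-2)}\rceil$. Then
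$$LC_1R\tau=LC_1R^{-(J-2)/2}\le\frac{c_0-\varepsilon}2.$$
Suppose $l_\varepsilon(e_p,D)\le L$. Lemma 3.1, (5) and (8) give
$$c_0(1-\Phi(p))-\varepsilon\le\frac{c_0-\varepsilon}2,$$
so $\Phi(p)\ge(c_0-\varepsilon)/(2c_0)$. By (10) and Markov's inequality, the set of such $p$ has measure at most
$$CMR^{c_m+J(m-1)(m+2)/2}\le CML^{\frac{2c_m+J(m-1)(m+2)}{J-2}}.$$
Choose $J$, depending only on $m$ and $\delta$, so that the last exponent is at most $(m-1)(m+2)+\delta$. This proves (3). ∎

### A.3 Proof of Lemma 3.2

Let $T_0$ be a large constant. Choose $j$ so that $T=n2^{-j\alpha}$ lies in $[T_0,2^\alpha T_0)$. Then $K=2^j\ge cn^{1/\alpha}$. Condition on all variables except the $z_{jl}$ at this level, and let $\bar x$ be the conditional mean of $x=x_\gamma$. By Plancherel's theorem,
$$\|\bar x\|^2=\frac1{2\pi}\int_0^1\!\!\int|\hat\psi(\xi)|^2\Big(\frac{\sin(T\chi(u)\xi)}{T\chi(u)\xi}\Big)^2d\xi\,du.$$
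This tends to zero as $T\to\infty$, by dominated convergence. Fix $T_0$ so that $\|\bar x\|\le(1-\varepsilon)/4$ for all $T\ge T_0$. The certificate $y=x-\bar x$ then satisfies
$$\langle x,y\rangle-\varepsilon\|y\|\ge(1-\varepsilon)/2.$$

The restrictions of $x$ to the $K$ dyadic windows $W$ are conditionally independent, and each has norm $K^{-1/2}$. Thus $\langle d_k,x\rangle$ is a sum of independent terms bounded in absolute value by $K^{-1/2}\|d_k\mathbf 1_W\|$. Hoeffding's inequality gives
$$\mathbb P\{|\langle d_k,y\rangle|\ge t\}\le2e^{-Kt^2/2}.$$
Take $t=(1-\varepsilon)/(2L)$, sum over $k$, and apply Lemma 3.1. ∎

### A.4 Proofs of Theorem 1 and Corollary 1

**Part 1.** Since $\kappa<1/2$, we can fix $\beta$ with $2\kappa<\beta<\min\{1,2\kappa+2\delta\}$. Divide $[0,1]$ into $K=\lceil n^\beta\rceil$ equal windows.

*Local polynomials.* In Model 1 put $r=\Delta$. In Model 2 choose a non-integer $s\in(1/\beta,\alpha)$ and put $r=\lfloor s\rfloor$. On a window with left endpoint $u_0$, let $f(t)=n\gamma(u_0+t/K)$ for $t\in[0,1]$, and let $p$ be its Taylor polynomial of degree $r$ at zero.

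The $i$-th coefficient of $p$ is $O(nK^{-i})$. The error $\|f-p\|_\infty$ is zero in Model 1 and $O(nK^{-s})=o(1)$ in Model 2. These bounds are uniform over edges and windows.

Write $e_f(t,v)=\psi(v-f(t))$. The unitary rescaling of the window identifies the restriction of $x_\gamma$ with $K^{-1/2}e_f$. Translation is continuous in $L^2$, so $\|e_f-e_p\|=o(1)$.

*Coding one window.* Choose $\theta\in(0,1/2)$ with $(1+2\theta)\sqrt{2\theta}+2\theta\le\varepsilon$. For polynomials $q$ of degree at most $r$, define
$$\Gamma(q)=(\langle e_0,e_q\rangle-1+\theta)_+.$$
The autocorrelation of $\psi$ vanishes at infinity. Also, for each fixed $T$, the measure of $\{t\in[0,1]:|q(t)|\le T\}$ tends to zero as $q\to\infty$. Hence $\langle e_0,e_q\rangle\to0$ as $q\to\infty$. So $\Gamma$ is continuous and compactly supported, with $\Gamma(0)>0$.

Let $\Lambda$ be the lattice of polynomials with coefficients in $h\mathbb Z$, and put $c_*=h^{r+1}/\int\Gamma$. By uniform convergence of Riemann sums, a small fixed $h$ gives
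$$\Big|c_*\sum_{q\in\Lambda}\Gamma(q-p)-1\Big|\le\theta\qquad\text{for all }p.$$

Define $\pi_q=c_*(\langle e_q,e_f\rangle-1+\theta)_+$ for $q\in\Lambda$. For large $n$, $\pi_q>0$ implies $\langle e_q,e_p\rangle>1/4$. So only $O(1)$ of these weights are nonzero, and their indices lie within $O(1)$ of $p$.

Each weight differs from $c_*\Gamma(q-p)$ by $o(1)$, so $|\sum_q\pi_q-1|\le2\theta$. Moreover, $\pi_q>0$ implies $\|e_q-e_f\|\le\sqrt{2\theta}$. Therefore
$$\Big\|\sum_q\pi_qe_q-e_f\Big\|\le(1+2\theta)\sqrt{2\theta}+2\theta\le\varepsilon.$$

*The dictionary.* On every window, take the rescaled copies of all $e_q$ with $q\in\Lambda$ and coefficients $|q_i|\le C(1+nK^{-i})$. These are unit vectors, and for large $C$ they include all atoms used above.

The code with entries $K^{-1/2}\pi_q$ equals $c_*(D^Tx_\gamma-b_*)_+$, where $b_*=(1-\theta)K^{-1/2}$. Its error is at most $\varepsilon$, because the windows are disjoint. Its $\ell_1$-norm is at most $2\sqrt K\le n^{\kappa+\delta}$ for large $n$.

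The number of atoms is at most
$$CK\prod_{i=0}^r(1+nK^{-i})\le Cn^{\,2+\sum_{i=2}^r(1-i\beta)_+}.$$
The exponent is either $2$, or $m+1-\beta(m-1)(m+2)/2$ for some $2\le m\le r$. In the second case it is less than $\rho$, because $\beta>2\kappa_m(\rho)$. In both cases there are at most $M$ atoms for large $n$. Add zero atoms to reach $M$.

**Part 2.** If $\kappa=0$, the claim follows from $l_\varepsilon\ge1-\varepsilon$. Otherwise we may decrease $\delta$ so that $\delta<\kappa$. Put $L=n^{\kappa-\delta}$.

If $\kappa=1/(2\alpha)$, Lemma 3.2 bounds the probability by $2M\exp(-cn^{2\delta})$, which tends to zero.

If $\kappa=\kappa_m(\rho)$, condition on all variables except $b_0,\dots,b_m$. The coefficients of $1,u,\dots,u^m$ then have a bounded density. Theorem 2 bounds the probability, uniformly in $D$, by
$$n^{\rho-(m+1)+(\kappa-\delta)((m-1)(m+2)+\delta)+o(1)}\le n^{-4\delta+\kappa\delta+o(1)}\to0.$$

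Finally, if $M\le cn^2$, the case $m=1$ of Theorem 2 shows that $l_\varepsilon=+\infty$ with positive probability. ∎

**Proof of Corollary 1.** Suppose $\nu>\kappa$. Part 1 with $\delta<\nu-\kappa$ gives a ReLU encoder with loss at most $\varepsilon^2/2+o(1)$. Let $\varepsilon\downarrow0$.

Suppose $\nu<\kappa$. A code with loss below $\varepsilon^2/2$ has residual below $\varepsilon$ and $\ell_1$-norm at most $n^\nu$. By Part 2, the probability that such a code exists tends to zero uniformly in $D$. So the lower limit of the objective is at least $\varepsilon^2/2$. Let $\varepsilon\uparrow1$. The zero code gives the matching upper bound. ∎

### A.5 Proofs of the finite sample results

We use the matrix deviation inequality (Liaw et al., 2017). If $G$ is an $s\times d$ matrix of independent standard Gaussians and $T\subset\mathbb R^d$ is bounded, then
$$\mathbb E\sup_{z\in T}\big|\|Gz\|-\sqrt s\,\|z\|\big|\le C\,\mathbb E\sup_{z\in T}|\langle g,z\rangle|,\tag{11}$$
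where $g$ is a standard Gaussian vector and $C$ is absolute.

**Proof of Lemma 4.1.** By moving $\varepsilon$ and $\varepsilon'$ slightly toward each other, we may restrict $D$ to a countable dense family. All events below are then measurable. Put
$$\theta=\frac{\varepsilon'-\varepsilon}4,\qquad r_D(x)=\min_{\|a\|_1\le L}\|x-Da\|.$$
Then $l_\varepsilon(x,D)\le L$ exactly when $r_D(x)\le\varepsilon$.

*Symmetrization.* Draw an independent sample $x_1',\dots,x_N'$. For fixed $D$ and $N\ge2/t^2$, Chebyshev's inequality shows that, with probability at least $1/2$, the frequency of $\{r_D\le\varepsilon'\}$ in this sample exceeds its probability by at most $t/2$. So the failure probability of the lemma is at most $2\mathbb P(\mathcal E)$, where $\mathcal E$ is the event that some $D$ satisfies
$$\#\{i:r_D(x_i)\le\varepsilon\}-\#\{i:r_D(x_i')\le\varepsilon'\}\ge tN/2.$$

Condition on the unordered pairs $\{x_i,x_i'\}$. Only $N$ independent swaps remain random. For each swap pattern in $\mathcal E$, choose a dictionary witnessing it. The signals and all these dictionaries span a finite-dimensional space. On that space let $\Pi=G/\sqrt s$, independent of the swaps, with
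$$s=\big\lceil C\theta^{-2}\big(L^2\log(2M)+\log(2N)\big)\big\rceil.$$

*Projection.* Fix a witness $D$. Let $T$ contain its atoms and all vectors $x-Da$, where $x$ is one of the $2N$ signals and $\|a\|_1\le L$. The right side of (11) is at most $C\big(\sqrt{\log(2N)}+L\sqrt{\log(2M)}\big)$. By Markov's inequality, with probability at least $1/2$ the map $\Pi$ changes the norm of every element of $T$ by at most $\theta$.

Fix a $(\theta/L)$-net of the ball of radius two in $\mathbb R^s$, with at most $(1+4L/\theta)^s$ points. On the event above, round each $\Pi d_k$ to the net, and call the result $\tilde D$. All $2N$ signals then satisfy $|r_{\tilde D}(\Pi x)-r_D(x)|\le2\theta$. Hence the set $S=\{x:r_{\tilde D}(\Pi x)\le\varepsilon+2\theta\}$ satisfies
$$\#\{i:x_i\in S\}-\#\{i:x_i'\in S\}\ge tN/2.$$

For fixed $\Pi$ and $\tilde D$, Hoeffding's inequality bounds the probability of this over the swaps by $e^{-t^2N/8}$. A union bound over $\tilde D$ yields
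$$\tfrac12\mathbb P(\mathcal E)\le(1+4L/\theta)^{sM}e^{-t^2N/8}.$$
Under the assumption on $N$, the right side is at most $e^{-t^2N/16}$. ∎

**Proof of Theorem 3.** For large $n$, the sample size condition of Lemma 4.1 holds for each $1\le L\le n^{\kappa+\delta}$. Part 1 of Theorem 1 gives $\inf_D\mathcal L_N\le n^{\kappa+\delta/2}$ for every sample.

If $\delta>\kappa$, the lower bound follows from $l_\varepsilon\ge1-\varepsilon$. Otherwise take $L=2n^{\kappa-\delta}$. By Theorem 1 at tolerance $\varepsilon'$, we have $\mathbb P\{l_{\varepsilon'}\le L\}\le1/4$ for all $D$ once $n$ is large. Apply Lemma 4.1 with $1/4$ in place of $t$. With probability tending to one, every $D$ has $l_\varepsilon>L$ on at least half of the sample. Thus $\mathcal L_N(D)\ge n^{\kappa-\delta}$.

For the second claim take $L=n^{\kappa+\delta}$. Markov's inequality gives
$$\mathbb P_N\{l_\varepsilon(x,\hat D)\le L\}\ge1-2n^{-\delta/2}.$$
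Lemma 4.1 with $t/2$ in place of $t$ completes the proof. ∎
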